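\documentclass[sigconf,nonacm]{acmart}

\usepackage[noend,linesnumbered,lined,ruled]{algorithm2e}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Direct Proof of the 1/6 Bound for Local Ratio based Job Offloading and Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Mobile Edge Computing (MEC), a scheduler must decide where each deadline-constrained job runs and how much bandwidth and computation it receives. Gao and Easwaran showed that their local ratio algorithm, $\mathtt{IDAssign}$, earns at least $\frac{1}{6}$ of the optimal utility for this problem. Their proof is an induction over decomposed utility vectors, with four cases in the inductive step. This paper gives a direct proof for the same algorithm under the same assumptions. We let every candidate assignment pay out its utility as the algorithm runs, and check that in each round the output pays at least one sixth of what any feasible solution pays. The proof needs no inductive hypothesis, no linear programming, and no division into light and heavy assignments. We also give a family of inputs with three jobs and two servers which shows that $\frac{1}{6}$ is the best possible constant for $\mathtt{IDAssign}$.
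\end{abstract}

\maketitle

\section{Introduction}
Connected vehicles run applications, such as object detection, whose deadlines are hard to meet with onboard hardware. Mobile Edge Computing (MEC) lets them send these jobs to nearby edge servers (ES). Each ES has limited bandwidth and computing power, and a job can often compensate for less of one with more of the other. Choosing the ES and both resource amounts for every job is known as the Deadline-constrained job Offloading and resource Allocation Problem (DOAP).

Gao and Easwaran \cite{gao2025local} expressed utility maximization for DOAP as an integer program $\mathbf{P}$. They designed the algorithm $\mathtt{IDAssign}$ in the local ratio framework \cite{bar2004local} and proved that its approximation ratio is $\frac{1}{6}$. Later studies introduced other algorithms. $\mathtt{SARound}$ \cite{gao2025subscription} reaches $\frac{1}{4}$ by combining local ratio with the rounding of a linear program for each ES. $\mathtt{FastSA}$ \cite{gao2026fault} reaches $\frac{1}{10}$ in a model where jobs may be forwarded between ES; it sorts the candidate assignments into four categories and is again analyzed by induction. These results do not bound the output of $\mathtt{IDAssign}$, for which the only earlier proof we know is the original one.

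That proof carries an approximation hypothesis backward through the recursion. At every level it splits the utility vector in two, bounds each part, and recombines the bounds. One of the two bounds has four cases: the chosen assignment is accepted, is blocked by its own job, is heavy and does not fit, or is light and does not fit.

Two ideas from the packing literature suggest a shorter route. The first is to sum over the rounds of a local ratio algorithm instead of following its recursion. This appears in the two-phase scheduling algorithms of Berman and DasGupta \cite{berman2000multi}, in the correspondence between local ratio and primal-dual methods of Bar-Yehuda and Rawitz \cite{bar2005equivalence}, and in the simplified analysis of streaming matching by Ghaffari and Wajc \cite{ghaffari2019simplified}. The second is that a smallest item can be blocked only by a load above half of the capacity. Parekh \cite{parekh2011iterative} exploited the smallest demand in this way for demand matching, and Parekh and Pritchard \cite{parekh2014generalized} did so within a local ratio algorithm. We borrow both ideas, but use no theorem from these papers.

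In this paper, we reprove the $\frac{1}{6}$ bound by direct accounting (Theorem~\ref{thm:main}). If residual utilities are stopped at zero, the utility of \emph{every} set of assignments equals the total amount deducted from it. Two fixed sets, the output and an optimum, can therefore be compared one round at a time. The per-round constants $3$ and $\frac{1}{2}$ are those of \cite{gao2025local}. However, the induction and the two-vector bookkeeping disappear, and one inequality covers all rejections for lack of capacity. The light/heavy division that gives $\mathtt{IDAssign}$ its name turns out to be needed neither to state the algorithm nor to analyze it. Finally, we show that no analysis of $\mathtt{IDAssign}$ can give a larger constant (Theorem~\ref{thm:tight}).

\section{System Model and Problem Formulation}
This section recalls the model of \cite{gao2025local} and the integer program derived from it.

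\subsection{System Architecture}\label{sec:arch}
There are $M$ ES and $N$ jobs. ES $m_k$ owns $B_k \le B$ bandwidth units and $C_k \le C$ computing units. Its coverage area consists of rings, and the ring in which a vehicle lies determines the vehicle's data rate per bandwidth unit. Job $n_j$ has input size $\theta_j$. If it receives $b$ bandwidth units of rate $\rho$ and $c$ computing units at $m_k$, it finishes at time $\theta_j/(b\rho) + t^p_{jkc}$, where $t^p_{jkc}$ is a given processing time. The job earns $U_j \ge 0$ if it finishes by its deadline $\Delta_j$. It earns a prescribed fraction of $U_j$ if it finishes later but by time $\gamma_j\Delta_j$, where $\gamma_j \ge 1$. The deadline is \emph{hard} if $\gamma_j = 1$.

\begin{definition}[Assignment Instance]\label{def:instance}
An assignment instance $\ell$, or simply an instance, consists of a job $n_j$, an ES $m_k$ with a ring covering the job's vehicle, and integers $1 \le b_\ell \le B_k$ and $1 \le c_\ell \le C_k$. With these allocations, the job must finish by time $\gamma_j\Delta_j$ and before the vehicle leaves the ring. We write $u(\ell) \ge 0$ for the resulting utility.
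\end{definition}

\subsection{Problem Formulation}
Let $\mathcal{L}$ be the set of all instances, so $|\mathcal{L}| \le NMBC$. Let $\mathcal{L}(\ell)$ consist of the instances having the same job as $\ell$, and $\mathcal{E}(\ell)$ of those having the same ES as $\ell$. Both sets contain $\ell$. For an instance $\ell$ on $m_k$, put
\[
  \tilde b_\ell = b_\ell/B_k, \qquad
  \tilde c_\ell = c_\ell/C_k, \qquad
  s(\ell) = \max\{\tilde b_\ell, \tilde c_\ell\} \le 1 .
\]
We call $s(\ell)$ the \emph{size} of $\ell$. For a set $\mathcal{X}$ of instances, $u(\mathcal{X})$ and $s(\mathcal{X})$ denote sums over its members.

\begin{definition}[Feasible Solution]\label{def:feasible}
A set $\mathcal{X} \subseteq \mathcal{L}$ is feasible if it has at most one instance of each job and, for each ES, its members on that ES satisfy
\begin{equation}\label{eq:capacity}
  {\textstyle \sum_\ell \tilde b_\ell \le 1
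  \qquad\text{and}\qquad
  \sum_\ell \tilde c_\ell \le 1 .}
\end{equation}
\end{definition}

Problem $\mathbf{P}$ asks for a feasible set of maximum utility. This is the integer program of \cite{gao2025local}, written with sets in place of binary variables.

\section{Instance Dividing Assignment Algorithm}
In this section, we state $\mathtt{IDAssign}$ and then prove its guarantee.

Algorithm~\ref{alg:main} gives each instance a \emph{balance} $w(\ell)$, initially $u(\ell)$. Round $i$ picks a smallest instance $\ell^i$ among those with positive balance. If this balance is $\varepsilon_i$, then every instance $\ell$ is \emph{charged}
\begin{equation}\label{eq:charge}
  f_i(\ell) = \varepsilon_i \cdot
  \begin{cases}
    1 & \text{if } \ell \in \mathcal{L}(\ell^i),\\
    \tilde b_\ell + \tilde c_\ell & \text{if } \ell \in \mathcal{E}(\ell^i) \setminus \mathcal{L}(\ell^i),\\
    0 & \text{otherwise.}
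  \end{cases}
\end{equation}
The instance \emph{pays} this charge, or its whole balance if that is smaller. Once all balances are zero, the picks are examined in reverse order and kept whenever feasibility allows.

\begin{algorithm}[tb]
  \caption{$\mathtt{IDAssign}$ \cite{gao2025local}, written with loops}\label{alg:main}
  $w \leftarrow u$; $i \leftarrow 0$\;
  \While{some instance has positive balance}{
    $i \leftarrow i+1$\;
    $\ell^i \leftarrow$ a smallest instance with positive balance\;
    $\varepsilon_i \leftarrow w(\ell^i)$\;
    \lForEach{$\ell \in \mathcal{L}$}{$w(\ell) \leftarrow \max\{0,\, w(\ell) - f_i(\ell)\}$}
  }
  $T \leftarrow i$; $\mathcal{S}^{T+1} \leftarrow \emptyset$\;
  \For{$i = T, \dots, 1$}{
    \lIf{$\mathcal{S}^{i+1} \cup \{\ell^i\}$ is feasible}{$\mathcal{S}^{i} \leftarrow \mathcal{S}^{i+1} \cup \{\ell^i\}$}
    \lElse{$\mathcal{S}^{i} \leftarrow \mathcal{S}^{i+1}$}
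  }
  \Return $\mathcal{S} = \mathcal{S}^1$\;
\end{algorithm}

This is the algorithm of \cite{gao2025local}, with three differences of presentation. First, our two loops are the descent and the return of its recursion. Second, it deletes an instance whose balance becomes nonpositive, whereas we leave the balance at zero. Either way, the instance is never picked afterward and affects no other balance. Third, it picks a smallest light instance (one with $s(\ell) \le \frac{1}{2}$) if any remains, and a smallest heavy instance otherwise. Every light instance is smaller than every heavy one, so this just picks a smallest instance. With the same tie-breaking, the two versions thus make the same picks and return the same set.

Each round empties the balance of its pick, so there are at most $|\mathcal{L}|$ rounds. The output $\mathcal{S}$ is feasible by construction.

\begin{theorem}[Gao and Easwaran \cite{gao2025local}]\label{thm:main}
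On every input of $\mathbf{P}$ and under any tie-breaking, the output $\mathcal{S}$ of $\mathtt{IDAssign}$ satisfies $u(\mathcal{S}) \ge \frac{1}{6}u(\mathcal{Q})$ for every feasible set $\mathcal{Q}$.
\end{theorem}

\begin{proof}
Each balance falls from $u(\ell)$ to $0$, so the utility of any set is the total that its members pay. It therefore suffices to show that in each round $i$, the set $\mathcal{Q}$ pays at most $3\varepsilon_i$ and the set $\mathcal{S}^i \subseteq \mathcal{S}$ pays at least $\varepsilon_i/2$.

The set $\mathcal{Q}$ has at most one member in $\mathcal{L}(\ell^i)$, which is charged $\varepsilon_i$. By \eqref{eq:capacity}, its other members are charged at most $2\varepsilon_i$ in total.

The members of $\mathcal{S}^i$ pay their charges for round $i$ in full, because $\ell^i$ has balance $\varepsilon_i$ and later picks still have positive balance after the round. If one of them lies in $\mathcal{L}(\ell^i)$, it alone pays $\varepsilon_i$. Otherwise $\ell^i$ was rejected because, together with $\mathcal{A} = \mathcal{S}^i \cap \mathcal{E}(\ell^i)$, it violates \eqref{eq:capacity}. Now $\mathcal{A}$ is nonempty, since $\ell^i$ fits by itself, and its members are no smaller than $\ell^i$, since they were picked later. Hence
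\begin{equation}\label{eq:half}
  1 < s(\ell^i) + s(\mathcal{A}) \le 2\,s(\mathcal{A}).
\end{equation}
As $\tilde b_\ell + \tilde c_\ell \ge s(\ell)$, the set $\mathcal{A}$ pays at least $\varepsilon_i\, s(\mathcal{A}) > \varepsilon_i/2$.
\end{proof}

\textit{Time Complexity.} There are at most $|\mathcal{L}|$ rounds, and each round and each feasibility test takes $\mathcal{O}(|\mathcal{L}|)$ arithmetic operations. This gives the bound $\mathcal{O}((NMBC)^2)$ of \cite{gao2025local}.

\section{Worst-Case Evaluation}
The behavior of $\mathtt{IDAssign}$ on realistic workloads is measured in \cite{gao2025local}. In this section, we examine its worst case, to show that the short proof loses nothing. Theorem~\ref{thm:main} does not depend on this section.

\subsection{Input Setup}\label{sec:setup}
Fix an integer $q \ge 1$. There are two ES, with $B_1 = C_1 = 2q$, $B_2 = q$, and $C_2 = 1$. Each has a single ring with data rate $1$ per bandwidth unit. There are three jobs on stationary vehicles, all with hard deadline $2$. ES $m_1$ covers all three vehicles, and $m_2$ covers only the vehicle of $n_1$. The remaining parameters are in Table~\ref{tab:tight}.

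\begin{table}[h]
  \caption{The worst-case jobs}\label{tab:tight}
  \begin{tabular}{|c|c|c|c|c|}
    \hline
    Job & $U_j$ & $\theta_j$ & $t^p_{jkc}$ & Instances $(b,c)$ on $m_1$ \\ \hline
    $n_1$ & $2q$ & $q$ & $1$ & $b \ge q$, any $c$ \\ \hline
    $n_2$ & $q+3$ & $q+1$ & $1$ & $b \ge q+1$, any $c$ \\ \hline
    $n_3$ & $4q$ & $2q$ & $2q/c$ & $b = c = 2q$ \\ \hline
  \end{tabular}
\end{table}

The last column lists the solutions of $\theta_j/b + t^p_{j1c} \le 2$ with $1 \le b, c \le 2q$. The only other instance places $n_1$ on $m_2$ with $(b,c) = (q,1)$, and it has size $1$.

\subsection{Result Discussion}

\begin{theorem}\label{thm:tight}
On the input of Section~\ref{sec:setup}, under any tie-breaking, $\mathtt{IDAssign}$ earns a fraction $\frac{1}{6} + \frac{1}{2q}$ of the optimal utility. Hence the constant in Theorem~\ref{thm:main} cannot be increased.
\end{theorem}

\begin{proof}
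Jobs $n_2$ and $n_3$ cannot both be served, and $U_2 \le U_3$. Placing $n_1$ on $m_2$ and $n_3$ on $m_1$ is therefore optimal, with utility $6q$.

The smallest instances are those of $n_1$ on $m_1$ with $b = q$ and $c \le q$. They have size $\frac{1}{2}$, and round $1$ picks one of them, with $\varepsilon_1 = 2q$. This empties the balance of every instance of $n_1$ and charges $b + c$ to every other instance $(b,c)$. The instance of $n_3$ is charged $4q$, which is its whole balance. An instance of $n_2$ keeps a positive balance only if $b + c < q+3$, that is, only if $(b,c) = (q+1,1)$. Round $2$ picks this instance and is the last round.

The reverse pass keeps $\ell^2$ and rejects $\ell^1$, since together they need $2q+1$ bandwidth units on $m_1$. The output has utility $q+3$, and $(q+3)/(6q) = \frac{1}{6} + \frac{1}{2q}$.
\end{proof}

Both estimates in the proof of Theorem~\ref{thm:main} become sharp in the first round of this example. The optimum pays exactly $3\varepsilon_1$, while the output pays $(\frac{1}{2} + \frac{1}{q})\varepsilon_1$.

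\section{Conclusion}
This paper gave a direct proof that $\mathtt{IDAssign}$ is a $\frac{1}{6}$-approximation algorithm for $\mathbf{P}$. The proof rests on two facts: the utility of a set is the total that it pays, and a set that blocks a smallest instance for lack of capacity has total size above $\frac{1}{2}$. It uses nothing about the timing model, so, like the original theorem, it covers every DOAP that can be written in the form $\mathbf{P}$. A three-job example shows that the constant is exact, so a better guarantee on all inputs requires a different algorithm, such as that of \cite{gao2025subscription}.

\end{document}
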